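# Boundary control of the wave equation by Legendre collocation without artificial controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Legendre–Gauss–Lobatto collocation of degree $N$, continuous in time, of the wave equation in $(-1,1)^d$ with a Dirichlet control on the faces $x_\ell=1$. For $d\le2$, Boumimez and Castro obtained convergent discrete controls by adding $2d$ artificial controls, in a time more than $2^d$ times the critical time $4\sqrt d$. We remove the artificial controls, for every $d$, every $T>4\sqrt d$ and large $N$. The control cost is then bounded on $H_0^1\times L^2$ and has exact order $N$ on $L^2\times H^{-1}$. The controls of minimal weighted norm converge for all data in $L^2\times H^{-1}$, provided the sine series of the data is cut at a frequency $\alpha N$, $0<\alpha<1$, before interpolation. The error is $O(N^{-s})$ for data with $s$ more derivatives and the corresponding boundary compatibility. The controls also converge under any discretization of the data that converges in $H_0^1\times L^2$. Finally, the scheme with artificial controls is shown to be uniformly controllable and convergent for every $T>4\sqrt d$.

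## 1 Introduction

Let $\Omega=(-1,1)^d$, $d\ge1$, and let $\Gamma$ be the union of the faces $\Gamma_\ell=\{x_\ell=1\}$, $1\le\ell\le d$. We deal with the controlled wave equation

$$
\begin{cases}
u_{tt}-\Delta u=0&\text{in }(0,T)\times\Omega,\\
u=f&\text{on }(0,T)\times\Gamma,\\
u=0&\text{on }(0,T)\times(\partial\Omega\setminus\Gamma),\\
(u,u_t)(0)=U=(u^0,u^1)\in L^2\times H^{-1}.
\end{cases}\tag{1}
$$

A function $f\in L^2((0,T)\times\Gamma)$ is a *control* for $U$ if $u(T)=u_t(T)=0$.

The existence of controls rests on two classical multiplier estimates [16, 17]. Let $\phi_{tt}-\Delta\phi=F$, with $\phi=0$ on $\partial\Omega$, on a bounded time interval $J=(t_0,t_1)$. Then

$$
\int_J\int_\Gamma|\partial_{\mathbf n}\phi|^2\le C|(\phi,\phi_t)(t_0)|^2_{H_0^1\times L^2}+C\int_J\int_\Omega|F|^2.\tag{2}
$$

If $F=0$ and $|J|>4\sqrt d$, then also

$$
|(\phi,\phi_t)(t_0)|^2_{H_0^1\times L^2}\le C\int_J\int_\Gamma|\partial_{\mathbf n}\phi|^2.\tag{3}
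$$

For $d=1$, (3) holds for $|J|=4$ too. The Hilbert Uniqueness Method (HUM) therefore gives a control for every $U$ when $T>4\sqrt d$. This threshold is known to be optimal (see the discussion in [19]).

Our concern is the approximation of these controls by exact controls of a discrete equation. Standard finite differences and finite elements do not satisfy (3) uniformly in the mesh size [14, 23]. For finite differences the cost grows faster than any power of the number of nodes, although bounded controls exist for suitably filtered initial data [18, 20]. In one dimension, Aydın [1] proves exponential growth for standard finite and spectral elements of any fixed degree on uniform meshes. He also proves uniform observability for Gauss collocation of the first order system. Space-time finite elements are another convergent approach [7].

For global polynomials, Boulmezaoud and Urquiza [4] described the Legendre–Galerkin eigenvalues through Bessel functions. They showed that uniform observability fails, but holds on the low modes. Gagnon and Urquiza [12] tested several remedies numerically.

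The closest work is that of Boumimez and Castro [5], who use Legendre–Gauss–Lobatto collocation with one artificial control for each face. They prove convergence, without a rate, for $T>4(2+N^{-1})$ when $d=1$. They give the corresponding result for $T>4\sqrt2(2+N_1^{-1})(2+N_2^{-1})$ when $d=2$. Their experiments suggest that these times are not optimal and that the accuracy is spectral. Their observability estimate is extended to elasticity in [6], with the same loss in time.

The new fact in this paper is that the unmodified collocation scheme loses exactly one derivative, for every $T>4\sqrt d$. Its cost thus grows only like $N$, and spectral accuracy can absorb this growth. We obtain convergent controls, with rates, in every dimension and without artificial controls. The only precaution concerns rough initial data, whose sine series we truncate before interpolating. No discrete eigenfunction has to be computed. We also lower the time to $T>4\sqrt d$ for the scheme of [5] itself, which settles the question in [5, Remark 1].

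The proof starts from an exact description of the whole discrete spectrum. As in [4], Bessel functions appear. Here the modes of one parity are governed by the phase of a Riccati–Hankel function, and the others by the phase of its derivative. Each family has gaps at least $\pi-o(1)$, and near a frequency $\mu$ the two families are at distance at least $c/\mu$.

Section 2 states and proves the results for $d=1$. Section 3 treats $d\ge2$. The spectral analysis is in the Appendix. Time is kept continuous throughout.

## 2 The 1-d wave equation

In this section $\Omega=(-1,1)$, $\Gamma=\{1\}$ and $T>4$. As in [5], we fix $\eta\in C_c^\infty(0,T)$ with $0\le\eta\le1$ and $\eta=1$ on an interval $J$ of length greater than $4$. The *HUM control*, continuous or discrete, is the control that minimizes $\int_0^T|f|^2\eta^{-1}dt$. In particular it vanishes where $\eta$ does.

Put $\sigma_k=k\pi/2$ and $e_k(x)=\sin(\sigma_k(x+1))$. If $u_k^0,u_k^1$ are the coefficients of $U$ in this orthonormal basis, set

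$$
|U|_s^2=\sum_k\big(\sigma_k^{2s}|u_k^0|^2+\sigma_k^{2s-2}|u_k^1|^2\big),\qquad
\Pi_RU=\sum_{\sigma_k\le R}(u_k^0,u_k^1)e_k .
$$

Let $X^s$ be the space defined by $|\cdot|_s$. Thus $X^0=L^2\times H^{-1}$ and $X^1=H_0^1\times L^2$.

We also fix $\alpha\in(0,1)$. The positive constants $c,C$, and the threshold implicit in "$N$ large", may depend on $d,T,\eta,\alpha$, but not on $N$ or the data. Any further dependence is shown by a subscript.

### 2.1 Approximation by the spectral collocation method

Let $L_N$ be the Legendre polynomial of degree $N$, and let $-1=x_0<\dots<x_N=1$ be the zeros of $(1-x^2)L_N'$. We write $\mathbb P_N$ for the polynomials of degree at most $N$, and $V_N$ for those vanishing at $\pm1$. The interpolant $I_Nv\in V_N$ agrees with $v$ at the interior nodes.

The Lobatto product $(p,q)_N=\sum_i\omega_ip(x_i)\overline{q(x_i)}$ has positive weights, with $\omega_0=\omega_N=\omega:=2/(N(N+1))$. If $\hat p_N$ denotes the coefficient of $L_N$ in $p$, then (see [8])

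$$
(p,q)_N=\int_{-1}^1p\bar q+\Big(1+\frac1N\Big)\hat p_N\overline{\hat q_N}\int_{-1}^1L_N^2,\qquad p,q\in\mathbb P_N.\tag{4}
$$

In particular $|p|_{L^2}\le\|p\|_N\le\sqrt3\,|p|_{L^2}$.

Given $U^N=(u^{0,N},u^{1,N})\in V_N^2$, the collocation solution $u^N(t)\in\mathbb P_N$ is defined by

$$
\begin{cases}
(u^N_{tt}-u^N_{xx})(t,x_i)=0,&1\le i\le N-1,\\
u^N(t,1)=f^N(t),\quad u^N(t,-1)=0,\\
(u^N,u^N_t)(0,x_i)=U^N(x_i),&1\le i\le N-1.
\end{cases}\tag{5}
$$

We call $f^N\in L^2(0,T)$ a control if $u^N(T,x_i)=u^N_t(T,x_i)=0$ at every interior node.

The scheme of [5] replaces the first line of (5) by

$$
(u^N_{tt}-u^N_{xx})(t,x_i)=g_+^N(t)G_+(x_i)+g_-^N(t)G_-(x_i).\tag{6}
$$

Here $g^N=(g_+^N,g_-^N)$ are the artificial controls. The interior values of $G_\pm$ are determined by $(G_\pm,v)_N=-\sqrt\omega\,v''(\pm1)$ for all real $v\in V_N$; compare [5, (19)].

The first two theorems concern (5), which has no artificial controls.

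**Theorem 1.** *Let $T>4$ and let $N$ be large. Every $U^N\in V_N^2$ has a control for (5), and its HUM control satisfies*

$$
|f^N|_{L^2}\le C\min\{|U^N|_1,\ N|U^N|_0\}.\tag{7}
$$

*Conversely, there is a nonzero $U^N\in V_N^2$ all of whose controls satisfy*

$$
|f^N|_{L^2}\ge cN^{1-s}|U^N|_s,\qquad0\le s\le1.\tag{8}
$$

**Theorem 2.** *Let $T>4$, let $U\in X^0$, and let $f$ be its HUM control for (1). For $N$ large, let $f^N$ be the HUM control of $U^N$ for (5).*

*(i) Take $U^N=I_N\Pi_{\alpha N}U$. Then $U^N\to U$ in $X^0$ and $f^N\to f$ in $L^2$. For every $r\ge0$,*

$$
c|U-\Pi_{\alpha N}U|_0-C_rN^{-r}|U|_0\le|f^N-f|_{L^2}\le C|U-\Pi_{\alpha N}U|_0+C_rN^{-r}|U|_0.\tag{9}
$$

*In particular, $|f^N-f|_{L^2}\le C_sN^{-s}|U|_s$ if $U\in X^s$, $s\ge0$.*

*(ii) If $U\in X^1$, then for arbitrary $U^N\in V_N^2$ and every $r\ge0$,*

$$
|f^N-f|_{L^2}\le C|U^N-U|_1+C|U-\Pi_{\alpha N}U|_1+C_rN^{-r}|U|_0.\tag{10}
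$$

*Hence $f^N\to f$ whenever $U^N\to U$ in $H_0^1\times L^2$.*

For (6), the HUM control minimizes $\int_0^T(|f^N|^2+|g^N|^2)\eta^{-1}dt$.

**Theorem 3.** *Let $T>4$ and let $N$ be large. For every $U^N\in V_N^2$, the HUM control for (6) satisfies $|f^N|_{L^2}+|g^N|_{L^2}\le C|U^N|_0$. If $f$ is the HUM control of $U\in X^0$, then for every $r\ge0$,*

$$
|f^N-f|_{L^2}+|g^N|_{L^2}\le C|U^N-U|_0+C|U-\Pi_{\alpha N}U|_0+C_rN^{-r}|U|_0.\tag{11}
$$

**Remark 1.** These results are sharp in three respects. For $T<4$ some data have no continuous control. The lower bound in (9) shows that the exponent $s$ is optimal for the discretization in (i). Finally, $X^1$ cannot be replaced in (ii) by $X^s$ with $0\le s<1$: after rescaling, the data in (8) tend to zero in $X^s$ while the norms of all their controls tend to infinity.

**Remark 2.** Plain interpolation is allowed in Theorem 2(ii) when $u^0\in H_0^1$ and $u^1\in C([-1,1])$. Indeed, $I_N$ is uniformly bounded on $H_0^1(-1,1)$ by [3]. For continuous $v$, convergence of the quadrature gives $\limsup|I_Nv|_{L^2}\le|v|_{L^2}$. Since $\bigcup_NV_N$ is dense in both $H_0^1$ and $L^2$, it follows that $I_NU\to U$ in $X^1$. Likewise, Theorem 3 covers the interpolation of any continuous data.

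### 2.2 Existence and cost of the discrete controls: proof of Theorem 1

We first write the control problem as a moment problem. We then prove an Ingham type estimate and combine it with the spectral bounds of Theorem 5 in the Appendix.

Define $A_Nv=-I_Nv''$ on $V_N$. By (4), $(A_Nv,w)_N=\int v'\bar w'$. Hence $A_N$ has eigenvalues $\mu_k^2$, with $0<\mu_1\le\dots\le\mu_{N-1}$, and real eigenfunctions $\varphi_k$ that are orthonormal for $(\cdot,\cdot)_N$. Set

$$
Bv=v'(1)-\omega v''(1),\qquad\beta_k=B\varphi_k .
$$

For $p\in\mathbb P_N$ and real $v\in V_N$, formula (4) and two integrations by parts give

$$
(p'',v)_N=-(p,A_Nv)_N-p(1)Bv+p(-1)\big(v'(-1)+\omega v''(-1)\big).\tag{12}
$$

We use indices $n=(k,\pm)$ and put

$$
\nu_n^N=\pm\mu_k,\qquad b_n^N=\frac{\beta_k}{\mu_k},\qquad
y_n^N=\frac{(u^{1,N},\varphi_k)_N}{\mu_k}\pm i\,(u^{0,N},\varphi_k)_N .
$$

For values of the control we write $\langle z,z'\rangle=z\overline{z'}$ and $\|z\|=|z|$, so that the formulas also apply to vector valued controls later. The first part of the next lemma is the modal form of [5, Lemma 1].

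**Lemma 1.** *A function $f^N$ is a control for (5) if and only if*

$$
\int_0^T\langle f^N(t),b_n^N\rangle e^{-i\nu_n^Nt}\,dt=y_n^N\quad\text{for all }n.\tag{13}
$$

*Moreover,*

$$
\sum_n|\nu_n^N|^2|y_n^N|^2\le C|U^N|_1^2,\qquad\sum_n|y_n^N|^2\le C|U^N|_0^2.\tag{14}
$$

**Proof.** By (12), $z=(u^N,\varphi_k)_N$ solves $z''+\mu_k^2z=-\beta_kf^N$. For $\nu=\pm\mu_k$, the derivative of $(z'+i\nu z)e^{-i\nu t}$ is therefore $-\beta_kf^Ne^{-i\nu t}$. Integration over $(0,T)$ gives the equivalence with (13).

The first sum in (14) equals $2\|u^{1,N}\|_N^2+2(A_Nu^{0,N},u^{0,N})_N$, which gives the first bound. The second sum equals

$$
2\|u^{0,N}\|_N^2+2\sup_{0\ne v\in V_N}\frac{|(u^{1,N},v)_N|^2}{(A_Nv,v)_N}.
$$

For $v\in V_N$ let $Ev=v+(1+N^{-1})\hat v_N(L_N-L_{N+2})\in H_0^1$. By (4), $(u^{1,N},v)_N=\int u^{1,N}\overline{Ev}$. The coefficient of $L_{N-1}$ in $v'$ is $(2N-1)\hat v_N$, and $(L_{N+2}-L_N)'=(2N+3)L_{N+1}$. Since $\int L_j^2=2/(2j+1)$, we obtain

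$$
|Ev|_{L^2}\le C|v|_{L^2},\qquad|(Ev)'|_{L^2}\le C|v'|_{L^2}.\tag{15}
$$

The supremum is thus at most $C|u^{1,N}|^2_{H^{-1}}$. ∎

With $\hat\eta(\xi)=\int\eta(t)e^{-i\xi t}dt$, define the Gramian

$$
\mathcal G^N_{nm}=\hat\eta(\nu_n^N-\nu_m^N)\langle b_m^N,b_n^N\rangle .
$$

When it is invertible, set

$$
F_Ny=\eta(t)\sum_na_nb_n^Ne^{i\nu_n^Nt},\qquad a=(\mathcal G^N)^{-1}y.
$$

This function has moments $y$. It is orthogonal in $L^2(dt/\eta)$ to every function with zero moments, so $F_Ny^N$ is the HUM control.

The continuous problem has the same classical description, with

$$
\nu_n=\pm\sigma_k,\qquad b_n=e_k'(1)/\sigma_k,\qquad y_n=u_k^1/\sigma_k\pm iu_k^0 .
$$

Here $\sum|y_n|^2=2|U|_0^2$. By (2) and (3), the continuous Gramian $\mathcal G$ is bounded and boundedly invertible on $\ell^2$, and the HUM control satisfies

$$
c|U|_0\le|f|_{L^2}\le C|U|_0.\tag{16}
$$

A subset of $\mathbb R$ is *$\gamma$-separated* if its distinct points are at distance at least $\gamma$. For such a set and $S>2\pi/\gamma$, Ingham's theorem [15] states that $\int_0^S|\sum c_\nu e^{i\nu t}|^2dt$ is bounded above and below by positive multiples of $\sum|c_\nu|^2$. The constants depend only on $\gamma$ and $S$, and the upper bound holds for every $S>0$.

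The following lemma is a variant of the estimates under weakened gap conditions in [2]. Its proof uses Haraux's device [13] for adding one frequency. The set $\Lambda'$ will be needed only in Section 3.

**Lemma 2.** *Let $T_1>4\pi/\gamma$ and $r\ge0$. Let $\Lambda$ be the union of two disjoint finite $\gamma$-separated sets, and put $\rho_\nu=\min\{1,\operatorname{dist}(\nu,\Lambda\setminus\{\nu\})\}$. For any finite $\Lambda'\subset\mathbb R$, consider*

$$
h(t)=\sum_{\nu\in\Lambda}c_\nu e^{i\nu t}+\sum_{\lambda\in\Lambda'}c'_\lambda e^{i\lambda t}.
$$

*There are numbers $h_\nu\ge0$, $\nu\in\Lambda$, such that*

$$
\rho_\nu|c_\nu|\le h_\nu+C\sum_{\lambda\in\Lambda'}\frac{|c'_\lambda|}{(1+|\nu-\lambda|)^r},\qquad
\sum_{\nu\in\Lambda}h_\nu^2\le C\int_0^{T_1}|h|^2,
$$

*where $C$ depends only on $\gamma,T_1,r$.*

**Proof.** Write $T_1=2S+2\epsilon$ with $S>2\pi/\gamma$ and $\epsilon>0$. Fix $\nu\in\Lambda$, and name the two sets $\Lambda_1,\Lambda_2$ so that $\nu\in\Lambda_1$. Ingham's theorem gives $\theta_1\in L^2(0,S)$, of norm at most $C$, with $\int\theta_1e^{i\lambda t}dt=\delta_{\lambda\nu}$ for $\lambda\in\Lambda_1$.

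Next let $g=ae^{i\nu t}+\sum_{\lambda\in\Lambda_2}a_\lambda e^{i\lambda t}$. Then

$$
e^{-i\nu s}g(t+s)-g(t)=\sum_{\lambda\in\Lambda_2}a_\lambda\big(e^{i(\lambda-\nu)s}-1\big)e^{i\lambda t}.
$$

Apply Ingham's lower bound in $t\in(0,S)$ and integrate over $s\in(0,\epsilon)$. Since $\int_0^\epsilon|e^{i\xi s}-1|^2ds\ge c\min\{1,\xi^2\}$, we get

$$
\rho_\nu^2\sum|a_\lambda|^2\le C|g|^2_{L^2(0,S+\epsilon)}.
$$

Ingham's upper bound then gives $\rho_\nu|a|\le C|g|_{L^2(0,S+\epsilon)}$. So there is $\theta_2\in L^2(0,S+\epsilon)$, of norm at most $C/\rho_\nu$, with $\int\theta_2e^{i\lambda t}dt=\delta_{\lambda\nu}$ for $\lambda\in\Lambda_2\cup\{\nu\}$.

The convolution $\theta=\theta_1*\theta_2$ is supported in $[0,T_1-\epsilon]$ and has $L^2$ norm at most $C/\rho_\nu$. It satisfies $\int\theta e^{i\lambda t}dt=\delta_{\lambda\nu}$ for all $\lambda\in\Lambda$.

Choose $\chi\in C_c^\infty(0,\epsilon)$ with integral one, and set $H_\nu(t)=\int\chi(s)e^{-i\nu s}h(t+s)\,ds$. Then

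$$
\int\theta H_\nu\,dt=c_\nu+\sum_{\lambda\in\Lambda'}c'_\lambda\,\hat\chi(\nu-\lambda)\int\theta e^{i\lambda t}dt .
$$

As $\hat\chi$ decays rapidly, the first inequality holds with $h_\nu=C|H_\nu|_{L^2(0,T_1-\epsilon)}$. The dual form of Ingham's upper bound, applied to $\Lambda_1$ and $\Lambda_2$, gives $\sum_\nu|H_\nu(t)|^2\le C\int_0^\epsilon|h(t+s)|^2ds$. Integration in $t$ yields the second inequality. ∎

**Lemma 3.** *For $N$ large and all coefficients $a_n$,*

$$
\sum_n\frac{|a_n|^2}{\min\{|\nu_n^N|,N\}^2}\le C\int_J\Big\|\sum_na_nb_n^Ne^{i\nu_n^Nt}\Big\|^2dt.\tag{17}
$$

**Proof.** A translation in time does not change $|a_n|$, so we may take $J=(0,T_1)$ with $T_1>4$. Choose $\gamma<\pi$ with $T_1>4\pi/\gamma$. By Theorem 5(a), the sets $\{\pm\mu_k:k\text{ even}\}$ and $\{\pm\mu_k:k\text{ odd}\}$ are disjoint and $\gamma$-separated for large $N$. By Theorem 5(b) and (c),

$$
\rho_{\nu_n^N}|b_n^N|\ge\frac c{\mu_k}\max\Big\{1,\frac{\mu_k}N\Big\}=\frac c{\min\{\mu_k,N\}}.
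$$

Now apply Lemma 2 with $\Lambda'=\emptyset$. ∎

**Proof of Theorem 1.** By (17), $\mathcal G^N$ is positive definite. If $\mathcal G^Na=y$, then

$$
|F_Ny|_{L^2}^2\le\int_0^T\eta\Big\|\sum_na_nb_n^Ne^{i\nu_n^Nt}\Big\|^2dt=\sum_ny_n\bar a_n .
$$

The Cauchy–Schwarz inequality and (17) give

$$
|F_Ny|_{L^2}^2\le C\sum_n\min\{|\nu_n^N|,N\}^2|y_n|^2.\tag{18}
$$

Together with (14), this proves (7).

For (8), take $k$ as in Theorem 5(d) and $U^N=(\varphi_k,0)$. By (13) and Theorem 5(b), every control satisfies

$$
\Big|\int_0^Tf^Ne^{-i\mu_kt}dt\Big|=\frac{\mu_k}{|\beta_k|}\ge c,\qquad\int_0^Tf^Ne^{-i\mu_{k+1}t}dt=0 .
$$

The two integrals differ by at most $T^{3/2}(\mu_{k+1}-\mu_k)|f^N|_{L^2}$. Hence $|f^N|_{L^2}\ge cN$. On the other hand, $|U^N|_s\le|U^N|_0^{1-s}|U^N|_1^s\le CN^s$. ∎

### 2.3 Convergence of the discrete controls: proof of Theorem 2

We write the argument so that it can be reused, keeping the letter $d$ for the dimension. Besides (2), (3) and (14), it needs only the following properties.

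**(P1)** We have $\|b_n\|=1$, and at most $CR^d$ indices satisfy $|\nu_n|\le R$. For the discrete indices,

$$
|\nu_n^N|\ge|\nu_n|/(1+\varepsilon_N),\qquad\|b_n^N\|\le C|\nu_n^N|^4,
$$

where $\varepsilon_N\to0$.

**(P2)** Fix $\alpha'<1$. Uniformly for $n=(k,\pm)$ and $m$ with $|\nu_n|,|\nu_m|\le\alpha'N$, the following quantities are exponentially small in $N$:

$$
\nu_n^N-\nu_n,\quad b_n^N-b_n,\quad\langle b_m^N,b_n^N\rangle-\langle b_m,b_n\rangle,\quad|\varphi_k-e_k|_{H^1},\quad|I_Ne_k-e_k|_{H^1}.
$$

**(P3)** We have $|F_Ny|_{L^2}\le C|y|_*$, where $|y|_*^2=\sum_n|\nu_n^N|^2|y_n|^2$.

In the present setting, (P1) and (P2) follow from Theorem 5(a), (b) and (e), and (P3) follows from (18).

By homogeneity we assume $|U|_0=1$. We write $O(N^{-\infty})$ for a quantity bounded by $C_rN^{-r}$ for every $r$, uniformly in $U$. Let $\tilde U=\Pi_{\alpha N}U$, let $y$ be its continuous moment sequence, and let $a=\mathcal G^{-1}y$. The HUM control of $\tilde U$ is

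$$
\tilde f=\eta\sum_na_nb_ne^{i\nu_nt}.
$$

Fix $\alpha<\alpha_1<\alpha_2<1$.

**Step 1: Frequency localization of the continuous control.** The fact that a smooth weight makes the HUM operator preserve regularity and frequency localization goes back to [10, 11]. We need it in the form

$$
|(\mathcal G^{-1})_{nm}|\le C_r(1+|\nu_n-\nu_m|)^{-r}\quad\text{for every }r.\tag{19}
$$

Let $\mathcal G[\zeta]$ be the Gramian with weight $\zeta$. By (2), its operator norm is at most $C|\zeta|_{L^\infty}$ when $\zeta$ is supported in $[-1,T+1]$. Hence $s\mapsto\mathcal G[\eta(\cdot+s)]$ is $C^\infty$ in operator norm near $s=0$, and so is its inverse.

We have $\mathcal G[\eta(\cdot+s)]=D_s\mathcal GD_s^{-1}$ with $D_s=\operatorname{diag}(e^{i\nu_ns})$. The inverse therefore has entries $e^{i(\nu_n-\nu_m)s}(\mathcal G^{-1})_{nm}$. Repeated differentiation at $s=0$ proves (19).

The sequence $y$ is supported in $|\nu_m|\le\alpha N$. Thus (19) and (P1) give $|a_n|\le C_rN^{d/2}|\nu_n|^{-r}$ when $|\nu_n|>\alpha_1N$. Let $a'$ be obtained from $a$ by setting these entries to zero. Then

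$$
|a-a'|_{\ell^1}=O(N^{-\infty}),\qquad|\mathcal Ga'-y|_{\ell^2}=O(N^{-\infty}),\qquad|a'|_{\ell^1}\le CN^{d/2}.\tag{20}
$$

Both $a'$ and $y$ are supported on discrete indices.

**Step 2: An approximate solution of the discrete problem.** If $|\nu_n|\le\alpha_2N$, then (P2) and (20) give $(\mathcal G^Na')_n-y_n=O(N^{-\infty})$, uniformly in $n$.

If $|\nu_n|>\alpha_2N$, then $y_n=0$. For $m$ in the support of $a'$, (P1) and (P2) give $|\nu_n^N-\nu_m^N|\ge c|\nu_n^N|$, and also $|\nu_n^N|\ge cN$. The rapid decay of $\hat\eta$ and the bound on $b_n^N$ imply $|(\mathcal G^Na')_n|\le C_r|\nu_n^N|^{-r}$ for every $r$. Summing both cases with the help of (P1), we find

$$
|\mathcal G^Na'-y|_*=O(N^{-\infty}).\tag{21}
$$

Now let $\tilde y^N$ be the discrete moments of $I_N\tilde U$, and put $W=\sum_{\sigma_k\le\alpha N}(u_k^0,u_k^1)\varphi_k$. This sum has at most $CN^d$ terms, with coefficients bounded by $N$. So (P2) gives

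$$
|I_N\tilde U-\tilde U|_1+|I_N\tilde U-W|_1=O(N^{-\infty}).\tag{22}
$$

The discrete moments of $W$ are $u_k^1/|\nu_n^N|\pm iu_k^0$ for $\sigma_k\le\alpha N$, and zero otherwise. By (P2), (14) and (22), it follows that $|\tilde y^N-y|_*=O(N^{-\infty})$.

Combining this with (21) and (P3), and then using (P2) and (20), we obtain in $L^2$

$$
F_N\tilde y^N=\eta\sum_na_n'b_n^Ne^{i\nu_n^Nt}+O(N^{-\infty})=\tilde f+O(N^{-\infty}).\tag{23}
$$

**Step 3: Error estimates.** In case (i), $f^N=F_N\tilde y^N$. Since $f-\tilde f$ is the HUM control of $U-\tilde U$, estimate (9) follows from (16) and (23). The convergence of the data follows from (22). The rate follows from $|U-\tilde U|_0\le(\alpha N)^{-s}|U|_s$.

In case (ii), linearity, (P3), (14) and (22) give

$$
|f^N-F_N\tilde y^N|_{L^2}\le C|U^N-I_N\tilde U|_1\le C|U^N-U|_1+C|U-\tilde U|_1+O(N^{-\infty}).
$$

Adding the estimate of case (i) proves (10). ∎

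### 2.4 The scheme with artificial controls: proof of Theorem 3

Lemma 1 and the construction of $F_N$ apply to (6), with the control $(f^N,g_+^N,g_-^N)$ taking values in $\mathbb C^3$ and

$$
b_n^N=\mu_k^{-1}\big(\beta_k,\ \sqrt\omega\,\varphi_k''(1),\ \sqrt\omega\,\varphi_k''(-1)\big).
$$

**Lemma 4.** *With these vectors, for all coefficients $a_n$,*

$$
\sum_n|a_n|^2\le C\int_J\Big\|\sum_na_nb_n^Ne^{i\nu_n^Nt}\Big\|^2dt .
$$

**Proof.** We use the error equation of [5], but compare its solution with a free wave. Let $\phi=\sum_na_n\varphi_ke^{i\nu_n^Nt}/|\nu_n^N|$. The vector in the integrand is

$$
\mathcal B\phi=\big(B\phi,\ \sqrt\omega\,\phi_{xx}(t,1),\ \sqrt\omega\,\phi_{xx}(t,-1)\big).
$$

The polynomial $\mathcal R=\phi_{tt}-\phi_{xx}$ vanishes at the interior nodes and equals $-\phi_{xx}$ at $\pm1$. Therefore

$$
|\mathcal R|_{L^2(\Omega)}\le\|\mathcal R\|_N\le\|\mathcal B\phi\|,\qquad|\partial_{\mathbf n}\phi|_{L^2(\Gamma)}\le C\|\mathcal B\phi\|.\tag{24}
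$$

Write $\phi=\psi+\zeta$, where $\psi$ is the free Dirichlet wave with the same data as $\phi$ at the left end $t_0$ of $J$. Then $\zeta$ has zero data and source $\mathcal R$. Applying (3) to $\psi$ and (2) to $\zeta$, we get

$$
|(\phi,\phi_t)(t_0)|_1^2\le C\int_J\big(|\partial_{\mathbf n}\phi|^2_{L^2(\Gamma)}+|\mathcal R|^2_{L^2(\Omega)}\big)dt\le C\int_J\|\mathcal B\phi\|^2dt .
$$

Finally, $2\sum|a_n|^2=(A_N\phi,\phi)_N+\|\phi_t\|_N^2\le C|(\phi,\phi_t)(t_0)|_1^2$. ∎

As in the proof of (18), Lemma 4 gives $|F_Ny|_{L^2}\le C|y|_{\ell^2}$. This implies (P3) and, with (14), the uniform bound in Theorem 3.

We identify $b_n$ with $(b_n,0,0)$. Since $e_k''(\pm1)=0$, Theorem 5(e) gives (P2), and also the bound on $b_n^N$ in (P1) for $\sigma_k\le N/2$. For $\sigma_k>N/2$ we have $\mu_k\ge cN$. The bound then follows from the inverse inequality

$$
|p|_{C^2}\le CN^5\|p\|_N,\qquad p\in\mathbb P_N,\tag{25}
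$$

which combines Markov's inequality with $|p|_{L^\infty}\le CN|p|_{L^2}$.

Steps 1 and 2 of Section 2.3 now show that the HUM control of $I_N\tilde U$ is $(\tilde f,0,0)+O(N^{-\infty})|U|_0$. The HUM control of $U^N$ differs from it by at most $C|U^N-I_N\tilde U|_0$. Estimate (11) follows from (16) and (22). ∎

**Remark 3.** The proof of Lemma 4 works on every interval for which (3) holds. Taking the weight equal to one, we see that (6) is uniformly controllable even at $T=4$. We make no claim about (5) at this time.

## 3 The wave equation in dimension $d\ge2$

Let $T>4\sqrt d$, and let the interval $J$ on which $\eta=1$ have length greater than $4\sqrt d$. We define $X^s$ and $\Pi_R$ as before, using the eigenfunctions $e_{\mathbf k}=\prod_\ell e_{k_\ell}(x_\ell)$ and the frequencies $\sigma_{\mathbf k}=\pi|\mathbf k|/2$.

We allow a different degree $N_\ell$ in each variable, and put $N=\min N_\ell$ and $\bar N=\max N_\ell$. The nodes, the space $V_N$, the interpolant $I_N$ and the discrete product are the tensor products of their one-dimensional versions. One-dimensional objects attached to $x_\ell$ are always those of degree $N_\ell$.

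The discrete problem is

$$
\begin{cases}
u^N_{tt}-\Delta u^N=0&\text{at the interior nodes},\\
u^N=f^N&\text{at the nodes of }\Gamma,\\
u^N=0&\text{at the other boundary nodes},\\
(u^N,u_t^N)(0)=U^N\in V_N^2&\text{at the interior nodes}.
\end{cases}\tag{26}
$$

On $\Gamma_\ell$, the control $f^N(t)$ belongs to $\bigotimes_{i\ne\ell}V_{N_i}$. The scheme of [5] adds the source $\sum_{\ell,\pm}g^N_{\ell,\pm}G_\pm(x_\ell)$, with $g^N_{\ell,\pm}(t)$ in the same space.

Discrete HUM controls are defined with the Lobatto product $\langle\cdot,\cdot\rangle$ on the faces. Its norm is uniformly equivalent to the $L^2$ norm.

**Theorem 4.** *Let $d\ge2$, $T>4\sqrt d$, and let $N=\min N_\ell$ be large.*

*(i) Every $U^N\in V_N^2$ has a control for (26), and its HUM control satisfies*

$$
|f^N|_{L^2}\le C\min\{|U^N|_1,\ \bar N|U^N|_0\}.
$$

*For some nonzero $U^N$, every control satisfies $|f^N|_{L^2}\ge c\bar N^{1-s}|U^N|_s$, $0\le s\le1$.*

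*(ii) Both parts of Theorem 2 hold for (26), in $L^2((0,T)\times\Gamma)$. In particular, for $U^N=I_N\Pi_{\alpha N}U$ we have $f^N\to f$ for every $U\in X^0$, and $|f^N-f|_{L^2}\le C_sN^{-s}|U|_s$ for $U\in X^s$, $s\ge0$.*

*(iii) Theorem 3 holds for the scheme with artificial controls.*

*All constants are independent of $N_1,\dots,N_d$.*

The operator $A_N=-I_N\Delta$ has eigenfunctions $\varphi_{\mathbf k}=\prod_\ell\varphi_{k_\ell}(x_\ell)$. For $n=(\mathbf k,\pm)$, set

$$
\tau_n=\Big(\sum_\ell\mu_{k_\ell}^2\Big)^{1/2},\qquad\nu_n^N=\pm\tau_n,\qquad
b_n^N|_{\Gamma_\ell}=\frac{\beta_{k_\ell}}{\tau_n}\prod_{i\ne\ell}\varphi_{k_i}(x_i).
$$

Define $y_n^N$ as before, with $\tau_n,\varphi_{\mathbf k}$ in place of $\mu_k,\varphi_k$.

Formula (12), applied along each grid line, gives (13). The bounds (14) also persist. Indeed, $(A_Nv,v)_N$ is uniformly equivalent to $|\nabla v|^2_{L^2}$, and by (15) the tensor product of the maps $E$ is uniformly bounded in the $H_0^1$ norm.

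The new point is the observability estimate. As in Mehrenberger's proof for the continuous equation [19], we observe each mode from the face normal to its largest frequency. That proof does not reach the optimal time. We reach it by treating the nearly tangential modes as errors, which turn out to involve only lower frequencies.

**Lemma 5.** *For $N$ large and all coefficients $a_n$,*

$$
\sum_n\frac{|a_n|^2}{\min\{\tau_n,\bar N\}^2}\le C\int_J\Big\|\sum_na_nb_n^Ne^{i\nu_n^Nt}\Big\|^2dt.\tag{27}
$$

**Proof.** We may take $J=(0,T_1)$ with $T_1>4\sqrt d$. Choose $\vartheta<1/\sqrt d$ and $\gamma<\pi\vartheta$ such that $T_1>4\pi/\gamma$. Put $z_n=|a_n|/\min\{\tau_n,\bar N\}$.

A *line in direction $\ell$* is the set of indices $(\mathbf k,\pm)$ in which all $k_i$, $i\ne\ell$, are prescribed. By orthogonality on each face, the integrand in (27) equals $\sum_{\mathcal L}|h_{\mathcal L}(t)|^2$. The sum runs over the lines in all directions, and

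$$
h_{\mathcal L}(t)=\sum_{n\in\mathcal L}a_n\frac{\beta_{k_\ell}}{\tau_n}e^{i\nu_n^Nt}.
$$

Fix a line, and put $Q=\sum_{i\ne\ell}\mu_{k_i}^2$. Let $\Lambda$ consist of its frequencies with $\mu_{k_\ell}\ge\vartheta\tau_n$, and let $\Lambda'$ consist of the others. The function $\mu\mapsto(\mu^2+Q)^{1/2}$ has an increasing derivative, which is at least $\vartheta$ on the range corresponding to $\Lambda$. By Theorem 5(a) and (c), for large $N$ the set $\Lambda$ is the union of two disjoint $\gamma$-separated sets, and $\rho_{\nu_n^N}\ge c/\mu_{k_\ell}$. Thus Lemma 2 applies to every $h_{\mathcal L}$, with a common constant.

Assign each index $n$ to one line through it, in a direction $\ell$ for which $\mu_{k_\ell}$ is largest. Then $\mu_{k_\ell}\ge\tau_n/\sqrt d$, so $\nu_n^N\in\Lambda$. By Theorem 5(b),

$$
\rho_{\nu_n^N}\Big|a_n\frac{\beta_{k_\ell}}{\tau_n}\Big|\ge cz_n .
$$

Suppose that $m$ lies on this line and $\nu_m^N\in\Lambda'$. Then

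$$
(1-\vartheta^2)\tau_m^2<Q\le(1-1/d)\tau_n^2 .
$$

Since $\vartheta^2<1/d$, this gives $\tau_m\le(1-c)\tau_n$. Moreover $|\beta_k|\le C\mu_k^2$, so the coefficient of $e^{i\nu_m^Nt}$ in $h_{\mathcal L}$ has modulus at most $C\tau_m^2z_m$. Lemma 2 with $r=d+3$ now yields numbers $h_n\ge0$ with

$$
z_n\le Ch_n+C\tau_n^{-d-1}\sum_{\tau_m<\tau_n}z_m,\qquad
\sum_nh_n^2\le C\sum_{\mathcal L}\int_J|h_{\mathcal L}|^2.\tag{28}
$$

By Theorem 5(a), $\tau_n\ge c|\mathbf k|$. Hence at most $C\tau_n^d$ indices satisfy $\tau_m<\tau_n$, and $\sum_n\tau_n^{-d-2}\le C$. The Cauchy–Schwarz inequality in (28) gives

$$
z_n^2\le Ch_n^2+C\tau_n^{-d-2}\sum_{\tau_m<\tau_n}z_m^2 .
$$

Relabel the indices $1,2,\dots$ so that $\tau_n$ is nondecreasing, and let $Z_n=\sum_{m\le n}z_m^2$, $Z_0=0$. Then $Z_n\le(1+C\tau_n^{-d-2})Z_{n-1}+Ch_n^2$. By iteration,

$$
\sum_nz_n^2\le C\exp\Big(C\sum_n\tau_n^{-d-2}\Big)\sum_nh_n^2\le C\sum_nh_n^2 .
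$$

With (28), this proves (27). ∎

**Proof of Theorem 4.** (i) Lemma 5 gives (18) with $\bar N$ in place of $N$. The upper bound follows from (14).

For the lower bound, assume $N_1=\bar N$ and take $k$ from Theorem 5(d) for this degree. Let $\mathbf k=(k,1,\dots,1)$, $n=(\mathbf k,+)$ and $m=((k+1,1,\dots,1),+)$. Then $\tau_n$ and $\tau_m$ are of order $\bar N$, and $\tau_m-\tau_n\le C/\bar N$.

On $\Gamma_1$, the vectors $b_n^N$ and $b_m^N$ are proportional and have norms of order one. On the other faces they are $O(1/\bar N)$. So there is a real $\kappa$, $|\kappa|\le C$, such that

$$
\big\|b_n^Ne^{i\tau_nt}-\kappa b_m^Ne^{i\tau_mt}\big\|\le C/\bar N,\qquad0\le t\le T .
$$

For $U^N=(\varphi_{\mathbf k},0)$ we have $y_n^N=i$ and $y_m^N=0$. Thus (13) forces $|f^N|_{L^2}\ge c\bar N$, whereas $|U^N|_s\le C\bar N^s$.

(ii) We check (P1)–(P3), with $b_n=\partial_{\mathbf n}e_{\mathbf k}/\sigma_{\mathbf k}\in L^2(\Gamma)$. Property (P3) was just proved, and (P1) follows from Theorem 5(a) and (b).

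For (P2), apply Theorem 5(e) to each factor. This is allowed because $\sigma_{k_\ell}\le\alpha'N\le\alpha'N_\ell$, and the errors are $O(e^{-cN_\ell})=O(e^{-cN})$. For the scalar products, with $m=(\mathbf j,\pm)$, use

$$
\langle b_m^N,b_n^N\rangle=\frac1{\tau_m\tau_n}\sum_\ell\beta_{j_\ell}\beta_{k_\ell}\prod_{i\ne\ell}\delta_{j_ik_i}
$$

and the corresponding formula in $L^2(\Gamma)$ for $b_m,b_n$. The three steps of Section 2.3 then apply as written.

(iii) The vector $b_n^N$ now has the additional components $\tau_n^{-1}\sqrt\omega\,\partial_\ell^2\varphi_{\mathbf k}|_{x_\ell=\pm1}$, where $\omega$ is the end weight for degree $N_\ell$.

The residual $\mathcal R=\phi_{tt}-\Delta\phi$ vanishes at the interior nodes and at nodes lying on two or more faces. At the remaining nodes of the face $x_\ell=\pm1$ it equals $-\partial_\ell^2\phi$. Hence (24) holds, and with it Lemma 4 and (P3). The additional components satisfy (P1) and (P2) by the one-dimensional bounds of Section 2.4, and the proof ends as it does there. ∎

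## 4 Appendix

We prove the one-dimensional spectral estimates used above. The accuracy of the low eigenvalues in (e) is due to Vandeven [22]. We include a proof because we also need the eigenfunctions.

**Theorem 5.** *There are a nonincreasing sequence $\varepsilon_N\to0$ and absolute constants $c,C>0$ such that the following holds for large $N$.*

*(a) The $\mu_k$ are distinct, $\mu_k\ge\sigma_k/(1+\varepsilon_N)\ge1$, and $\mu_{k+2}-\mu_k\ge\pi/(1+\varepsilon_N)$.*

*(b) $c\max\{1,\mu_k/N\}\le|\beta_k|/\mu_k\le C\max\{1,\mu_k/N\}$.*

*(c) $|\mu_j-\mu_k|\ge c/\mu_k$ for $j\ne k$.*

*(d) For some $k$, we have $N\le\mu_k<\mu_{k+1}\le CN$ and $\mu_{k+1}-\mu_k\le C/N$.*

*(e) For each $\alpha\in(0,1)$, with a suitable choice of the signs of the $\varphi_k$,*

$$
|\mu_k-\sigma_k|+|\varphi_k-e_k|_{C^2}+|I_Ne_k-e_k|_{C^2}\le C_\alpha e^{-c_\alpha N}\quad\text{if }\sigma_k\le\alpha N .
$$

**Proof. Step 1: The characteristic equations.** The operator $A_N$ commutes with $x\mapsto-x$, so we may consider even and odd eigenfunctions separately. Let $\varphi$ be one of them, with eigenvalue $\mu^2$. Then $\varphi''+\mu^2\varphi$ is a nonzero element of $\mathbb P_N$ that vanishes at the zeros of $L_N'$. By parity it is a multiple of $q_1=L_N'$ or of $q_2=xL_N'$.

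For $j=1,2$ and any $\mu>0$, the unique polynomial solution of $\psi''+\mu^2\psi=q_j$ is

$$
\psi_\mu=\sum_{r\ge0}(-1)^r\mu^{-2r-2}q_j^{(2r)} .
$$

This representation is standard for tau methods; see [9]. Define

$$
Y_j(\mu)=1+\sum_{r\ge1}(i/\mu)^rq_j^{(r-1)}(1).
$$

Then $\operatorname{Im}Y_j=\mu\psi_\mu(1)$ and $\operatorname{Re}Y_j=1-\psi_\mu'(1)$. Hence the frequencies of the $j$-th family are exactly the positive roots of $\operatorname{Im}Y_j$, with eigenfunctions $\psi_\mu$.

At such a root, $\psi_\mu''(1)=q_j(1)=1/\omega$, so that $B\psi_\mu=-Y_j(\mu)$. Apply (12) with $p=\psi_\lambda$ and $v=\psi_\mu$. The two boundary terms are equal by parity, and we get

$$
(\lambda^2-\mu^2)(\psi_\lambda,\psi_\mu)_N=2\psi_\lambda(1)B\psi_\mu .
$$

Dividing by $\lambda-\mu$ and letting $\lambda\to\mu$ gives $\mu^2\|\psi_\mu\|_N^2=-Y_j(\mu)\operatorname{Im}Y_j'(\mu)$. After normalization,

$$
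\mu_k^2/\beta_k^2=-(\arg Y_j)'(\mu_k).\tag{29}
$$

**Step 2: The two phases.** Put $K^2=N(N+1)$. Since $L_N^{(r)}(1)=\frac{(N+r)!}{2^rr!(N-r)!}$, the function $\xi=e^{i\mu}Y_1$ equals $i^{N+1}\mu h_N^{(1)}(\mu)$, where $h_N^{(1)}$ is the spherical Hankel function. We use the classical identities [21, §§10.47, 10.49, 10.50]

$$
\xi''=P\xi\quad\text{with }P=\frac{K^2}{\mu^2}-1,\qquad\operatorname{Im}(\bar\xi\xi')=1,
$$

$$
M:=|\xi|^2=\sum_{r=0}^Ns_r\mu^{-2r},\qquad s_r=4^{-r}\binom{2r}r\prod_{l=0}^{r-1}\big(K^2-l(l+1)\big).\tag{30}
$$

Note that $s_0=1$, $s_1=K^2/2$ and $0<s_r\le K^{2r}$.

Leibniz's rule gives $q_2^{(r-1)}(1)=L_N^{(r)}(1)+(r-1)L_N^{(r-1)}(1)$. Thus $Y_2=Y_1-iY_1'$, that is, $\xi'=ie^{i\mu}Y_2$. From $\bar\xi\xi'=M'/2+i$ and $M'<0$, we obtain

$$
(\arg Y_1)'=\frac1M-1,\qquad\frac{Y_2}{Y_1}=\frac{1+i|M'|/2}M .
$$

Also $\arg Y_1\to N\pi/2$ as $\mu\to0$. Define

$$
\delta=\arctan\frac{|M'|}2,\qquad\Theta_1(\mu)=\int_0^\mu\Big(1-\frac1M\Big),\qquad\Theta_2=\Theta_1+\frac\pi2-\delta .
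$$

Then $\arg Y_1=N\pi/2-\Theta_1$ and $\arg Y_2=(N+1)\pi/2-\Theta_2$.

By (30), $\delta$ decreases from $\pi/2$ to $0$. So both phases increase strictly from zero, and

$$
\Theta_1'\le\Theta_2',\qquad\Theta_1<\Theta_2<\Theta_1+\pi/2 .
$$

The frequencies are the roots of $\Theta_1=\sigma_k$ with $N-k$ even, and of $\Theta_2=\sigma_k$ with $N-k$ odd. In both cases the root labelled $k$ has $\Theta_1\in(\sigma_{k-1},\sigma_k]$. The roots are therefore distinct and ordered by their labels. If the root labelled $k\ge2$ exists, so does the one labelled $k-1$. Consequently the eigenvalues are simple and, by (29),

$$
\Theta_j(\mu_k)=\sigma_k,\qquad\frac{\beta_k^2}{\mu_k^2}=\frac1{\Theta_j'(\mu_k)},\qquad
j=\begin{cases}1,&N-k\text{ even},\\2,&N-k\text{ odd}.\end{cases}\tag{31}
$$

**Step 3: Estimates (a) and (b).** Let $w(\mu)=\min\{1,K^2/\mu^2\}$. By (31), it suffices to prove

$$
w/3\le\Theta_1'\le\Theta_2'\le(1+\varepsilon_N)w.\tag{32}
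$$

The first inequality follows from $M\ge1+K^2/(2\mu^2)$. For the last one, put $D=|\xi'|^2$. The differential equation and the Wronskian give

$$
\Theta_2'=1+P/D,\qquad D'=PM',\qquad DM\ge1 .
$$

For $\mu\ge K$ we have $P\le0$, so $D$ increases to its limit $1$. Hence $\Theta_2'\le1+P=w$.

For $\mu<K$, let $\kappa=K|M'(K)|$. Since $\mu^3|M'|$ is nonincreasing, $|M'|\ge\kappa K^2\mu^{-3}=\kappa|P'|/2$ on $(0,K]$. Therefore

$$
D(\mu)=D(K)+\int_\mu^KP|M'|\ge\frac1{M(K)}+\frac\kappa4P(\mu)^2\ge P(\mu)\sqrt{\frac\kappa{M(K)}} .
$$

This gives $\Theta_2'\le1+\sqrt{M(K)/\kappa}$, and it remains to show that $M(K)/\kappa\to0$.

For fixed $r$, $s_rK^{-2r}\to4^{-r}\binom{2r}r$ as $N\to\infty$. These limits have a divergent sum, so $M(K)\to\infty$. Since $s_rK^{-2r}\le1$, for every positive integer $R$ we have

$$
\kappa=2\sum_rrs_rK^{-2r}\ge2R\,(M(K)-R).
$$

Thus $\kappa/M(K)\to\infty$. We take for $\varepsilon_N$ the supremum of $\sqrt{M(K)/\kappa}$ over all degrees at least $N$.

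**Step 4: Estimates (c) and (d).** If $N-k$ is odd, then $\Theta_1(\mu_{k+1})-\Theta_1(\mu_k)>\pi/2$. As $\Theta_1'<1$, the gap $\mu_{k+1}-\mu_k$ exceeds $\pi/2$. If $N-k$ is even, (31) gives

$$
\int_{\mu_k}^{\mu_{k+1}}\Theta_1'=\delta(\mu_{k+1}).\tag{33}
$$

Since $|M'|\ge K^2/\mu^3\ge w/\mu$, we have $\delta\ge cw/\mu$ for $\mu\ge1$. If the gap is at most one, then $\mu_{k+1}\le2\mu_k$, and (32) and (33) imply

$$
2w(\mu_k)(\mu_{k+1}-\mu_k)\ge c\,w(\mu_k)/\mu_k .
$$

In every case $\mu_{k+1}-\mu_k\ge c/\mu_k\ge c/\mu_{k+1}$, which proves (c).

On $[2K,4K]$ we have $\Theta_1'\ge1/48$ and

$$
\delta\le|M'|/2\le\mu^{-1}\sum_rr4^{-r}\le1/K .
$$

For large $N$ this interval therefore contains two consecutive frequencies $\mu_k,\mu_{k+2}$ of the first family. By (33), $\mu_{k+1}-\mu_k\le48/K$. This proves (d).

**Step 5: Estimate (e).** In this step the constants depend on $\alpha$. Choose $\alpha'\in(\alpha,1)$ and $\epsilon>0$ with $\alpha'^2<1-\epsilon^2$. For $r=\lfloor\epsilon N\rfloor$ and $\mu\le\alpha'N$, (30) gives

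$$
s_r\mu^{-2r}\ge\frac1{2r}\Big(\frac{1-\epsilon^2}{\alpha'^2}\Big)^r .
$$

So $M$ and $|M'|$ are at least $ce^{cN}$ on $(0,\alpha'N]$, and $\Theta_j(\mu)=\mu+O(e^{-cN})$ there. By (31),

$$
|\mu_k-\sigma_k|\le Ce^{-cN}\quad\text{if }\sigma_k\le\alpha'N-1.\tag{34}
$$

Now let $\sigma_k\le\alpha N$, and choose $a>0$ with $\alpha\sinh a<a$. On the ellipse with foci $\pm1$ and semiaxes $\cosh a$ and $\sinh a$, we have $|e_k|\le e^{\alpha N\sinh a}$. The $l$-th Chebyshev coefficient of $e_k$ is therefore at most $2e^{\alpha N\sinh a-al}$ in modulus. Truncating this series gives $p\in\mathbb P_{N-1}$ with $|e_k-p|_{C^2}\le Ce^{-cN}$.

Put $v=I_Ne_k$. Then $\|v-p\|_N\le\sqrt2\,|e_k-p|_{L^\infty}$, and $\|p\|_N=|p|_{L^2}$ by (4). With (25), this gives

$$
|v-e_k|_{C^2}\le Ce^{-cN},\qquad\|v\|_N=1+O(e^{-cN}).
$$

At the interior nodes, $(A_N-\sigma_k^2)v=e_k''-v''$. Hence $\|(A_N-\sigma_k^2)v\|_N\le Ce^{-cN}$.

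By (34) for the neighbouring indices and the ordering of the frequencies, $|\mu_j^2-\sigma_k^2|\ge1$ for all $j\ne k$ when $N$ is large. The component of $v$ orthogonal to $\varphi_k$ is thus $O(e^{-cN})$. With the appropriate sign of $\varphi_k$, we get $\|\varphi_k-v\|_N\le Ce^{-cN}$. A last application of (25) proves (e). ∎
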